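# A queueing system with on-demand servers: a sharp threshold for the feedback gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the service system of Nguyen and Stolyar, in which agents are invited on demand by a queue-length-based feedback scheme with gain $\gamma$. The fluid limits of a stylized version of the scheme are known to be locally stable for all large $\gamma$. We show that the *actual* scheme, which cannot withdraw invitations and resets a negative target to zero, has a phase transition when the gain grows with the system size.

Let the arrival rate be $\lambda r$, let $\gamma^2\sim c\,r/\log r$ with $0<c<\infty$, and keep the other parameters fixed. For initial states of size $O(r)$, we approximate the queue length, after a transient, over any time horizon polynomial in $r$. The threshold is $c_*=4(1-\alpha)^2\lambda/\beta$, where $\alpha$ is the agent return probability and $\beta$ is the acceptance rate. For $c<c_*$ both queues are $o(r)$. For $c>c_*$ the agent queue is asymptotically an explicit positive multiple of $r$ if agents abandon, and has size $r^{5/4-c_*/(4c)+o(1)}\gg r$ if they do not. At the same gains, the stylized scheme started at the desired operating point keeps both queues at most $r^{1/2+o(1)}$ over such horizons. So does the actual scheme with the reset removed.

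## 1 Introduction

In a system with on-demand servers, customers are served by *agents*, who have to be invited and who respond after a random delay. The feedback scheme of [6] maintains a target for the number of pending invitations. Let $Y$ be the agent queue minus the customer queue. The target moves by $-\gamma$ times each change of $Y$, and also drifts at rate $-\epsilon Y$. The aim is to keep $Y$ near zero.

Pang and Stolyar [5] and Nguyen and Stolyar [3, 4] analyze a *stylized* scheme, which may withdraw invitations. They fix $\gamma$ and let the arrival rate $\lambda r$ tend to infinity. For the most general of these models, Corollary 1 of [4] gives local stability of the fluid limits for every sufficiently large $\gamma$, and Conjecture 2 there asserts global stability. However, in Example 4 of [4], simulations of the *actual* scheme depart from the fluid trajectory at large gains. This raises the question of how far the conclusion that a large gain is safe can be extended.

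Our **main result** (Theorem 1) identifies a breakdown at

$$\gamma\approx 2(1-\alpha)\sqrt{\frac{\lambda r}{\beta\log r}} .$$

It applies to the full model of [4], with $\gamma^2\sim cr/\log r$, all other parameters fixed, initial states of size $O(r)$, and polynomial time horizons. Below the threshold the queues vanish on the fluid scale. Above it they do not, even if the system starts at the desired operating point. All these gains satisfy the stability conditions of [4] for large $r$. The theorems and conjectures of [4] concern fixed $\gamma$ and are not contradicted.

Informally, the mechanism is as follows. A chance excess of customer arrivals triggers about $r^{3/4}$ surplus invitations. They cannot be withdrawn, so $Y$ rises and the target falls for a time of about $r^{-1/4}$. While the queues are $o(r)$, a fraction $r^{-c_*/(4c)+o(1)}$ of these episodes drives the target to zero, and the reset then adds about $r$ to it. Thus resets feed the target at rate $r^{5/4-c_*/(4c)+o(1)}$. In the long run, only the term $-\epsilon Y$ can offset this input. Theorem 2 shows that, starting from the operating point, the breakdown disappears if either the irrevocability or the reset is removed.

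The closest earlier work on irrevocable orders that we know of is by Stolyar and Wang [7]. For a related inventory policy with fixed gain, they prove a Gaussian limit in steady state. They deduce $o(\sqrt r)$ inventory for a gain growing sufficiently slowly, and observe in simulations that too large a gain is harmful. Their truncated target is a function of the current inventory, so truncations do not accumulate.

The fast motion in our system is a discrete analogue of Knight's inert particle [2], in the version with gravitation studied by Banerjee, Burdzy and Duarte [1]. We borrow this picture. Lemma 5 is a discrete counterpart of Knight's escape velocity law, and the product-form stationary law of [1] suggests formula (4). Our proofs do not use the theorems of these papers.

**Paper organization.** Section 2 collects elementary facts. Section 3 defines the model and the schemes. Section 4 states the results, which are proved in Sections 5 and 6. Section 7 is a discussion.

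**Basic notation.** We write $x^\pm=\max\{\pm x,0\}$, $x\wedge y=\min\{x,y\}$ and $L=\log r$. Processes are right-continuous, and $f(s,t]=f(t)-f(s)$. The symbol $\tilde O(x)$ denotes a quantity of absolute value at most $xL^K$ for large $r$, where $K$ depends only on the fixed constants. A quantity is *negligible* if it is $O(r^{-n})$ for every $n$. All estimates are uniform over the times and initial states considered.

**Abbreviation.** An event holds *w.o.p.* (with overwhelming probability) if its complement has negligible probability.

## 2 Some background facts

The following facts are standard. The exponent $m$ is fixed.

**Proposition 1.** *For a unit-rate Poisson process $N$, w.o.p.*

$$|N(u,v]-(v-u)|\le L^2(1+\sqrt{v-u})\quad\text{for all }0\le u\le v\le r^m.$$

*Proof.* On an interval of length $n$ with integer endpoints, a deviation $x$ has probability at most $2e^{-x^2/(2(n+x))}$. Take $x=L^2(1+\sqrt n)/4$ and a union bound. Monotonicity of $N$ handles real endpoints. $\square$

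**Proposition 2.** *Let $(\mathcal H_k)$ be a filtration. For $k\le r^m$, let $\xi_k\in[0,B]$ be $\mathcal H_{k+1}$-measurable, and let $m_k=E[\xi_k\mid\mathcal H_k]$. Then w.o.p., for every interval of indices,*

$$\Big|\sum(\xi_k-m_k)\Big|\le L^{-2}\sum m_k+BL^4 .$$

*Proof.* Let $z=L^{-2}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the variable $\exp\{B^{-1}\sum[\pm z(\xi_k-m_k)-z^2m_k]\}$ has mean at most 1. Apply Markov's inequality at level $e^{L^2}$ and a union bound. $\square$

**Proposition 3.** *Let $y$ be piecewise constant with jumps of size at most 1, let $u$ be continuous, let $B\ge0$, and let $y(s_0)\le u(s_0)$. Suppose that $y(s,t]\le u(s,t]+B$ whenever $s\ge s_0$ and $y>u$ on $(s,t)$. Then $y\le u+B+1$ from time $s_0$ on. The symmetric lower bound also holds.*

*Proof.* Given $t$ with $y(t)>u(t)$, take $s=\sup\{s'\le t: y(s')\le u(s')\}$ and note that $y(s)\le u(s)+1$. $\square$

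## 3 Model and algorithm

### 3.1 Model

The model is that of [4]. Its parameters are $\Lambda,\beta,\mu>0$, $\delta,\theta\ge0$ and $\alpha\in[0,1)$. There are $X$ pending invitations, $Y^+$ waiting agents, $Y^-$ waiting customers and $Z$ customers in service. Let $W=Z+Y^-$ be the total number of customers. The transitions are as follows.

| Event | Rate | Change of $Y$ | Change of $W$ |
|---|---|---|---|
| customer arrival | $\Lambda$ | $-1$ | $+1$ |
| acceptance of an invitation | $\beta X$ | $+1$ | $0$ |
| service completion, agent stays | $\alpha\mu Z$ | $+1$ | $-1$ |
| service completion, agent leaves | $(1-\alpha)\mu Z$ | $0$ | $-1$ |
| customer abandonment | $\delta Y^-$ | $+1$ | $-1$ |
| agent abandonment | $\theta Y^+$ | $-1$ | $0$ |

The desired operating point is $(X,Y,Z)=(X_*,0,\Lambda/\mu)$, where $X_*=(1-\alpha)\Lambda/\beta$.

### 3.2 Algorithm

The *actual scheme* has parameters $\gamma,\epsilon>0$ and a real-valued target $T$, called $X_{target}$ in [4]. Initially $0\le T(0)\le X(0)$. When $Y$ jumps by $\Delta Y(t)=\pm1$, the scheme sets

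$$T(t)=\big[T(t-)-\gamma\,\Delta Y(t)-\epsilon\,Y(t-)\,\Delta t\big]^+,\tag{1}$$

$$X(t)=\max\big\{X(t-)-\mathbf 1\{\text{acceptance at }t\},\ \lceil T(t)\rceil\big\}.\tag{2}$$

Here $\Delta t$ is the time since the previous jump of $Y$, or since time 0. It is multiplied by the value that $Y$ held during that time.

We call $t$ a *reset time* if the bracket in (1) is negative. We call it an *invitation time* if the second entry in (2) is strictly larger than the first.

The *stylized scheme* has integer $\gamma$ and no separate target. There $X$ changes by $-\gamma\Delta Y$ at each jump of $Y$, and by $-\operatorname{sgn}Y$ at additional events of rate $\epsilon|Y|$. These changes are truncated to keep $X\ge0$.

## 4 Main results

Let $\Lambda=\lambda r$ with $r\to\infty$, and keep $\lambda,\alpha,\beta,\mu,\delta,\theta,\epsilon$ fixed. Assume throughout that $\gamma=\gamma_r$ satisfies

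$$\gamma^2\log r/r\to c\in(0,\infty),\qquad\text{and put}\quad c_*=4(1-\alpha)^2\lambda/\beta.\tag{3}$$

Define $b(y)=(1-\alpha)\Lambda+\theta y^+$, $d(y)=\Lambda+\theta y^+$, and

$$\Phi(y)=\frac{b(y)^2}{\beta\gamma^2d(y)},\qquad \ell(y)=\gamma^{3/2}\sqrt{\frac{\beta\, d(y)}{2\pi}}\;e^{-\Phi(y)}.\tag{4}$$

We will see that $\ell(y)$ is the average rate at which resets raise the target when $Y\approx y$.

Since $b=d-\alpha\Lambda$, the function $\Phi$ is non-decreasing, and the derivative of $\log\ell$ with respect to $d$ is

$$\frac1{2d}-\frac{1-\alpha^2\Lambda^2/d^2}{\beta\gamma^2}.$$

For large $r$ this is negative and $O(L/r)$. Hence $\ell$ is non-increasing, and there is a unique $Y_*>0$ with

$$\epsilon Y_*=\ell(Y_*).\tag{5}$$

**Theorem 1.** *Assume (3), and fix $K_0>0$ and $M\ge1$. There is a constant $K$ such that the following holds for all large $r$. Start the actual scheme from any state with $X(0)+|Y(0)|+Z(0)\le K_0r$. Then, with probability at least $1-r^{-M}$, for all $t\in[3\gamma L/\epsilon,\ r^M]$,*

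$$|Y(t)-Y_*|\le Y_*/L+r^{1/2}L^K,$$

$$|\beta X(t)-b(Y(t))|+|Z(t)-\Lambda/\mu|\le r^{3/4}L^K .$$

The next three statements hold on the event of Theorem 1, uniformly over the same times.

**Corollary 1.** *If $c<c_*$, then*

$$|Y(t)|\le r^{\max\{1/2,\ 5/4-c_*/(4c)\}+o(1)}=o(r).$$

*If $c_*/3<c<c_*$, then $Y(t)=r^{5/4-c_*/(4c)+o(1)}$.*

**Corollary 2.** *If $\theta>0$ and $c\ge c_*$, then*

$$\frac{Y(t)}r\to y_*=\frac1\theta\left[\frac{\beta c+\sqrt{\beta^2c^2+16\alpha\beta\lambda c}}8-(1-\alpha)\lambda\right].$$

*This limit is positive if and only if $c>c_*$. It does not depend on $\epsilon$, $\mu$ or $\delta$.*

**Corollary 3.** *If $\theta=0$ and $c>c_*/3$, then*

$$Y(t)=(1+o(1))\,\frac{\gamma^{3/2}}\epsilon\sqrt{\frac{\beta\Lambda}{2\pi}}\exp\left\{-\frac{(1-\alpha)^2\Lambda}{\beta\gamma^2}\right\}=r^{5/4-c_*/(4c)+o(1)}.$$

*In particular, $Y(t)/r\to\infty$ if $c>c_*$.*

*Proof of the corollaries.* For fixed $y\ge0$,

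$$\ell(ry)=r^{5/4-\varphi(y)/c+o(1)},\qquad \varphi(y)=\frac{((1-\alpha)\lambda+\theta y)^2}{\beta(\lambda+\theta y)},\qquad\varphi(0)=\frac{c_*}4.\tag{6}$$

So for fixed $y>0$ and large $r$, we have $Y_*<ry$ if $\varphi(y)>c/4$, and $Y_*>ry$ if $\varphi(y)<c/4$.

If $c<c_*$, this gives $\ell(ry)\le\epsilon Y_*\le\ell(0)$ for every fixed $y>0$. Letting $y\downarrow0$ proves Corollary 1. If $\theta>0$, then $\varphi$ increases strictly to infinity, and $y_*$ solves $\varphi(y_*)=c/4$. This proves Corollary 2. If $\theta=0$, then $Y_*=\ell(0)/\epsilon$, which proves Corollary 3. $\square$

**Theorem 2.** *Assume (3) and fix $M\ge1$. Let $|X(0)-X_*|\le1$, $Y(0)=0$ and $|Z(0)-\Lambda/\mu|\le1$. Consider either*

*(i) the stylized scheme, or*

*(ii) the actual scheme with the positive part in (1) omitted, and with $T(0)=X(0)$.*

*Then, for every $c\in(0,\infty)$, w.o.p. $\sup_{t\le r^M}|Y(t)|=\tilde O(r^{1/2})$.*

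## 5 Proof of Theorem 1

We first show that the drift of $Y$ becomes $\tilde O(r^{3/4})$. We then cut the trajectory into short cycles, compute the mean length and mean reset of a cycle, and average.

### 5.1 Pathwise relations

Put $\kappa=c_*/(4c)$ and $\eta=(\kappa\wedge\frac14)/12$, so that $\eta\le1/48$. Let $\bar Y=r^{5/4-6\eta}$ if $\theta=0$, and $\bar Y=rL^3$ if $\theta>0$. By (6), $Y_*+rL^2=o(\bar Y)$. Define

$$\tau=(r^M+2)\wedge\inf\{t:Y>\bar Y\text{ or }X+W>rL^4\},\qquad \tau'=r^M\wedge\inf\{t:Y>\bar Y/2\}.$$

We stop the process at $\tau$ and denote its filtration by $(\mathcal F_t)$. Before $\tau$ all rates are $\tilde O(r)$, and $|Y|=O(r^{5/4-6\eta})$.

Let $A$ count acceptances and $I$ count invitations. Let $C$ be the cumulative amount added to $T$ by resets. The process $Y$ jumps up at rate $a=\beta X+\alpha\mu Z+\delta Y^-$ and down at rate $d(Y)$. Define its drift $F$ and the scaled gap $H$ by

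$$F=a-d(Y)=\beta X+\alpha\mu W+(\delta-\alpha\mu)Y^--\Lambda-\theta Y^+,\qquad H=\frac{X-T}\gamma\ge0 .$$

At an invitation time $H<1/\gamma$. At a reset time $H=X/\gamma$.

Represent the six event streams as time changes of independent unit-rate Poisson processes. Let $\mathcal G$ be the event that all six satisfy Proposition 1 with $m=M+2$. On $\mathcal G$, customer interarrival times are $\tilde O(1/r)$. Hence the last term in (1) is $\tilde O(r^{1/4})$, the jumps of $T$ and $I$ are at most $2\gamma$, and $H\le2$ just before an invitation time.

On $\mathcal G$, for $s\le t\le\tau$ and $h=t-s$, we therefore have

$$Y(s,t]=\int_s^tF+\tilde O(1+\sqrt{rh}),\tag{7}$$

$$W(s,t]=\int_s^t\big(\Lambda-\mu W+(\mu-\delta)Y^-\big)+\tilde O(1+\sqrt{rh}),\tag{8}$$

$$X(s,t]=I(s,t]-\beta\int_s^tX+\tilde O(1+\sqrt{rh}),\tag{9}$$

$$T(s,t]=-\gamma Y(s,t]-\epsilon\int_s^tY+C(s,t]+\tilde O(r^{1/4}).\tag{10}$$

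There are $\tilde O(1+rh)$ events in $(s,t]$, and $0\le T\le X=\tilde O(r)$. It follows that

$$F(s,t]=\beta I(s,t]+\tilde O(1+rh),\tag{11}$$

$$H(s,t]=Y(s,t]+\frac{I(s,t]-C(s,t]}{\gamma}+\tilde O(1+r^{3/4-6\eta}h),\tag{12}$$

$$\gamma Y(s,t]=-\epsilon\int_s^tY+C(s,t]+\tilde O(r).\tag{13}$$

Applying variation of constants to (8) on unit intervals and summing gives

$$|W(t)-\Lambda/\mu|\le e^{-\mu h}|W(s)-\Lambda/\mu|+O\big(\sup_{[s,t]}Y^-\big)+\tilde O(r^{1/2}).\tag{14}$$

### 5.2 The initial transient

**Lemma 1.** *There is $v=\tilde O(r^{3/4})$ such that the following holds on $\mathcal G$ for $t\le\tau$.*

*(a) If $t$ is an invitation time, and $t\ge r^{-1/4}$ or $\beta I(0,t]\ge v$, then $F(t)\le4v$ or $X(t)\le v$.*

*(b) If $t\ge r^{-1/4}$, then $F(t)\ge-\tilde O(r^{3/4})$.*

*Proof.* (a) Take $v=r^{3/4}L^{K_1}$, with $K_1$ large relative to the constants in (7)–(11). Suppose that $F(t)>4v$. Let $s$ be the smallest time in $[(t-r^{-1/4})^+,t]$ with $\beta I(s,t]\le v$. Since the jumps of $I$ are at most $2\gamma$,

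$$t-s=r^{-1/4}\quad\text{or}\quad\beta I(s,t]\ge v/2.\tag{15}$$

By (11), $F\ge2v$ on $[s,t]$. For $u\in[s,t]$, relations (7) and (10) then give

$$T(u,t]-C(u,t]\le-\gamma v(t-u)+\tilde O(\gamma r/v)\le-\gamma v(t-u)+r^{3/4}.$$

If $(s,t]$ contains a reset time, let $u$ be the last one. Then $T(t)\le r^{3/4}$, so $X(t)\le v$.

Otherwise take $u=s$. Since $X(s,t]\le T(s,t]+1$, relation (9) gives

$$I(s,t]+\gamma v(t-s)\le\tilde O(r^{3/4}),$$

with a constant independent of $K_1$. This contradicts (15).

(b) Let $s=t-r^{-1/4}$. By (11), $F\le F(t)+\tilde O(r^{3/4})$ on $[s,t]$. Thus

$$Y(s,t]\le F(t)r^{-1/4}+\tilde O(r^{1/2}).\tag{16}$$

On the other hand, (13) gives $Y(s,t]\ge-\tilde O(r^{1/2})$. $\square$

Let $t_1$ be the first time with $Y\ge-r^{3/4}$. Let $t_2$ be the first invitation time after $t_1+L^2$.

**Lemma 2.** *On $\mathcal G$ we have*

$$t_1\le\gamma L/\epsilon,\qquad t_2\le t_1+L^2+L,\qquad t_1+2L^2<\tau'\le\tau-2,$$

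*and $|Y|=O(rL^2)$ on $[0,t_1+2L^2]$. On $[t_2,\tau]$,*

$$F=\tilde O(r^{3/4}),\qquad\beta X=b(Y)+\tilde O(r^{3/4}),\qquad Y^-+|Z-\Lambda/\mu|=O(r^{3/4}),\tag{17}$$

$$F(s,t]=\beta I(s,t]-\beta\int_s^tb(Y)+\tilde O(1+\sqrt{rh}+r^{3/4}h).\tag{18}$$

*Proof.* Since $C$ is non-decreasing, (13) and Proposition 3 give

$$Y^-(t)\le Y^-(s)e^{-\epsilon h/\gamma}+\tilde O(r^{1/2}).\tag{19}$$

Together with (14), this shows that $W=O(r)$. Let $S(t)=\max_{[0,t]}Y^+$. As $X$ increases only at invitation times, Lemma 1(a) gives

$$\beta X(t)\le O(r)+\theta S(t).\tag{20}$$

Hence $X+W=O(rL^3)$, and $\tau<r^M+2$ is possible only if $Y(\tau)>\bar Y$. Now (19) shows that $t_1\le\gamma L/\epsilon$ and that $Y^-\le2r^{3/4}$ on $[t_1,\tau]$.

Before $t_1$ we have $Y<0$. By (7) and Lemma 1(b), $Y$ can fall by only $\tilde O(r^{3/4})$ in time $2L^2$. So $S-Y^+=\tilde O(r^{3/4})$ up to time $t_1+2L^2$. By (20), $F\le O(r)$ up to that time, and hence $Y\le O(rL^2)$. In particular, $\tau'>t_1+2L^2$.

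From time $t_1+L^2$ on, (14) gives $W=\Lambda/\mu+O(r^{3/4})$. Therefore

$$F=\beta X-b(Y)+O(r^{3/4}).\tag{21}$$

Lemma 1(b) now shows that $X\ge X_*/2$. On a unit interval without invitations, (9) gives $(1+\beta)X(t+1)\le X(t)+\tilde O(r^{1/2})$. After $\lfloor L\rfloor$ such intervals $X$ would be $o(r)$. Hence $t_2\le t_1+L^2+L$.

By Lemma 1(a), $F\le4v$ at every invitation time from $t_2$ on. The formula for $F$, together with (7)–(9) and (21), gives

$$F(s,t]=\beta I(s,t]-\beta\int_s^tb(Y)+O\Big(\int_s^t|F|+r^{3/4}h\Big)+\tilde O(1+\sqrt{rh}).$$

Recall that $b\ge(1-\alpha)\Lambda$. So between invitation times, as long as $|F|\le r^{7/8}$, the drift $F$ can increase by at most $\tilde O(1)$. It therefore never reaches $r^{7/8}$, and (17) and (18) follow.

Finally, by (7) and (17), $Y$ needs more than two time units to rise from $\bar Y/2+1$ to $\bar Y$. Thus $\tau\ge\tau'+2$. $\square$

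We record the motion between invitations. Suppose that $t_2\le s\le s+u\le\tau$ and that $(s,s+u]$ contains no invitation time. By (17) and (18), $u=\tilde O(r^{-1/4})$. Let $g=\beta b(Y(s_0))$ for any $s_0\in[t_2,\tau]$ with $|s_0-s|\le1$. Then (18), (7) and (12) give, on $\mathcal G$,

$$F(s+u)\le F(s)+\tilde O(1),\qquad F(s+u)=F(s)-gu+\tilde O(r^{1/2}),\tag{22}$$

$$H(s+u)+\frac{C(s,s+u]}\gamma=H(s)+F(s)u-\frac{gu^2}2+\tilde O\big(1+\sqrt{ru}+r^{3/4-6\eta}u\big).\tag{23}$$

Thus $H$ moves like a particle with velocity $F$ under gravity $g$. Note also that after $t_2$, a reset requires $H=X/\gamma\ge r^{1/2}$.

### 5.3 Cycles

Put $v_0=r^{3/4-\eta}$ and $h_0=r^{-1/2+3\eta}$. Call an invitation time *fast* if $F\ge v_0$ at that time.

**Lemma 3.** *There is an event $\mathcal G'\subset\mathcal G$, holding w.o.p., on which the following is true. From every invitation time $s\in[t_2,\tau'+1]$, the first fast time $\zeta\ge s$ is reached within time $\tilde O(r^{-1/4-\eta})$, with no reset on the way.*

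*Proof.* Apply (23) from an invitation time that is not fast. Its left side is non-negative, so the next invitation time comes within

$$\tilde O(v_0/r+r^{-1/3})=\tilde O(r^{-1/4-\eta}).$$

Meanwhile $H=\tilde O(r^{1/2-2\eta})$, so there is no reset. By (22), $F\le2v_0$ on $[s,\zeta)$.

Let $R=r^{1/4+\eta/4}$ and $h_1=r^{-1/2+\eta}$. The martingale $N(t)=Y(s,t]-\int_s^tF$ has unit jumps, and its predictable quadratic variation grows at rate at least $\Lambda$. Stop it on leaving $(-R,R)$, at $s+h_1$, or at $\tau$. By optional stopping, it exits upwards with conditional probability at most $(R+1)/(2R+1)$. It survives until $s+h_1$ with conditional probability at most $(R+1)^2/(\Lambda h_1)=o(1)$.

So with conditional probability at least $1/3$, either $\tau\le s+h_1$, or $N(t)\le-R$ for some $t\le s+h_1$. Call this a *successful attempt*.

Suppose that $\mathcal G$ holds, $N(t)\le-R$, $t\le s+h_1$ and $t<\zeta$. Then $Y(s,t]\le-R+2v_0h_1\le-R/2$. Since $H(t)\ge0$, relation (12) forces $I(s,t]\ge\gamma R/3$. By (11), $F(s,t]\ge r^{3/4+\eta/5}$, contradicting (17). Hence on $\mathcal G$ a successful attempt with $s+h_1<\tau$ has $\zeta\le s+h_1$.

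After a failure, start a new attempt at the first invitation time after $s+h_1$. Until $\zeta$, successive attempts are $\tilde O(r^{-1/4-\eta})$ apart, so the first $\lceil L^2\rceil$ of them end before $\tau'+2\le\tau$. The probability of $\lceil L^2\rceil$ failures is negligible. On $\mathcal G$ there are at most $r^{M+2}$ invitation times, and a union bound completes the proof. $\square$

Let $\sigma_0$ be the first fast time at or after $t_2$, and let $\sigma_{k+1}$ be the first fast time after $\sigma_k+h_0$. Cycle $k$ is the interval $(\sigma_k,\sigma_{k+1}]$. For a given cycle, write

$$\sigma=\sigma_k,\quad b=b(Y(\sigma)),\quad d=d(Y(\sigma)),\quad g=\beta b,\quad V=F(\sigma+h_0),\quad\bar V=b\sqrt{2/\gamma}.$$

**Lemma 4.** *On $\mathcal G'$, if $\sigma_k\le\tau'$, then $F(\sigma_{k+1})=v_0+O(\gamma)$ and*

$$\sigma_{k+1}-\sigma_k=\frac{V+V\wedge\bar V}{g}+\tilde O(r^{-1/4-\eta}),\tag{24}$$

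$$C(\sigma_k,\sigma_{k+1}]=\frac\gamma{2g}\Big(V^2-\bar V^2+\tilde O(r^{3/2-6\eta})\Big)^+.\tag{25}$$

*Proof.* **Launch.** Consider $t\in[\sigma,\sigma+h_0]$. By (11) and (17), $I(\sigma,t]=\tilde O(r^{3/4})$. By (7) and (12), both $Y(\sigma,t]$ and $H(t)$ are $\tilde O(r^{1/4+3\eta})$. So there is no reset in this interval. Rule (2) says that

$$I(\sigma,t]=\max_{\sigma\le u\le t}\big(\lceil T(u)\rceil-X(\sigma)+A(\sigma,u]\big).$$

Let $D(t)=\max_{\sigma\le u\le t}(Y(\sigma)-Y(u))$. By (10), $I(\sigma,t]=\gamma D(t)+\tilde O(r^{3/4-3\eta})$. Hence

$$F(t)=F(\sigma)+\beta\gamma D(t)+\tilde O(r^{3/4-3\eta}).\tag{26}$$

In particular, $F\ge(1-o(1))v_0$ throughout. Since $v_0h_0=r^{1/4+2\eta}$, relations (7) and (12) give

$$Y(\sigma,\sigma+h_0]\ge v_0h_0/2,\qquad H(\sigma+h_0)\ge v_0h_0/3.\tag{27}$$

**Flight.** Let $s=\sigma+h_0$, and let $\omega$ be the first invitation time after $s$. Put

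$$p(u)=Vu-gu^2/2,\qquad\bar H=\frac b{\beta\gamma}=\frac{\bar V^2}{2g}.$$

Below, $\mathcal E$ denotes any term that is $\tilde O(r^{1/2-6\eta})$. For $s+u<\omega$, relations (17) and (23) give

$$X(s+u)/\gamma=\bar H+\mathcal E,\qquad H(s+u)+C(s,s+u]/\gamma=p(u)+\mathcal E.$$

By (1), $C(s,t]$ is the running maximum of the negative part of the unreflected target $T-C(s,\cdot\,]$. Since $T=X-\gamma H$,

$$C(s,s+u]/\gamma=\Big(\max_{[0,u]}p-\bar H+\mathcal E\Big)^+.\tag{28}$$

We claim that $\omega-s>V/g$. Let $u\le V/g$ with $s+u<\omega$. If there has been no reset, then (23), (27) and $p(u)\ge v_0u/4$ give

$$H(s+u)\ge v_0h_0/3-\tilde O(r/v_0)\ge r^{1/4}.$$

If there has been a reset, then (28) and the monotonicity of $p$ on $[0,V/g]$ give $H(s+u)=\bar H+\mathcal E\ge r^{1/4}$. Since $H(\omega-)\le2$, the claim follows.

Now let $u=\omega-s$. The maximum in (28) equals $V^2/(2g)$, so $C(s,\omega]$ has the form (25). Moreover,

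$$H(\omega-)=\frac{(V\wedge\bar V)^2-(gu-V)^2}{2g}+\mathcal E .$$

As $0\le H(\omega-)\le2$, we obtain $gu-V=V\wedge\bar V+\tilde O(r^{3/4-3\eta})$. By (22), $F(\omega-)<0$.

**Restart.** By Lemma 3, $\sigma_{k+1}-\omega=\tilde O(r^{-1/4-\eta})$, and there is no further reset. This proves (24) and (25). Finally, (22) gives $F(\sigma_{k+1}-)\le v_0+\tilde O(1)$, and the jumps of $F$ are $O(\gamma)$. $\square$

Call cycle $k\ge1$ *regular* if $\sigma_k\le\tau'$ and

$$P(\mathcal G'\text{ fails}\mid\mathcal F_{\sigma_k})\le P(\mathcal G'\text{ fails})^{1/2}.$$

Regularity is $\mathcal F_{\sigma_k}$-measurable. There are at most $r^{M+1}$ cycles. By Markov's inequality and a union bound, w.o.p. every cycle $k\ge1$ with $\sigma_k\le\tau'$ is regular.

**Lemma 5.** *For a regular cycle, uniformly over $0\le u=\tilde O(r^{3/4})$,*

$$P(V>u\mid\mathcal F_\sigma)=\big(1+\tilde O(r^{-\eta})\big)\exp\Big\{-\frac{u^2}{2\beta\gamma d}\Big\}+\text{a negligible term}.$$

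*Proof.* Since $k\ge1$, Lemma 4 gives $F(\sigma)=(1+o(1))v_0$. On $\mathcal G'$, for $t\in[\sigma,\sigma+h_0]$, relation (26) yields

$$\log\frac{a(t)}{d(Y(t))}=\frac{F(t)}d+\tilde O(r^{-1/2})=\frac{\beta\gamma D(t)+(1+o(1))v_0}d.$$

Put $q_j^-=e^{-(\beta\gamma j+2v_0)/d}$ and $q_j^+=e^{-(\beta\gamma j+v_0/2)/d}$. Then

$$q^-_{D(t)}\le d(Y(t))/a(t)\le q^+_{D(t)}.\tag{29}$$

Fix an integer $n\ge1$. Let $J(t)=Y(\sigma,t]+D(t)$ be the height of $Y$ above its running minimum. For $q=q^+$ or $q=q^-$, define

$$\Psi(t)=q_{D(t)}^{J(t)}\prod_{j=D(t)}^{n-1}q_j\in[0,1].$$

Stop $\Psi$ when $D=n$, at $\sigma+h_0$, at $\tau$, or when (29) fails. On $\mathcal G'$ only the first two can occur.

An upward jump of $Y$ multiplies $\Psi$ by $q_D$. A downward jump divides it by $q_D$, including when $J=0$. So the drift of $\Psi$ is

$$\Psi\,(1-q_D)\big(d(Y)/q_D-a\big).$$

By (29), the stopped process is a supermartingale for $q^+$ and a submartingale for $q^-$.

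If $D$ reaches $n$, then $\Psi=1$. If it does not, then on $\mathcal G'$ the final value of $\Psi$ is at most $e^{-v_0^2h_0/(4d)}$, by (27). This is negligible because $v_0^2h_0=r^{1+\eta}$. Optional stopping therefore gives, up to negligible terms,

$$\prod_{j<n}q_j^-\le P\big(D(\sigma+h_0)\ge n\mid\mathcal F_\sigma\big)\le\prod_{j<n}q_j^+ .$$

For $n=\tilde O(r^{1/4})$, both products equal $(1+\tilde O(r^{-\eta}))e^{-\beta\gamma n^2/(2d)}$.

By (26), $V=\beta\gamma D(\sigma+h_0)+O(v_0)$ on $\mathcal G'$. Shifting $u$ by $O(v_0)$ changes $u^2/(2\beta\gamma d)$ by $\tilde O(r^{-\eta})$, and the lemma follows. $\square$

### 5.4 Averaging

**Lemma 6.** *W.o.p., for all $\sigma_1\le s\le t\le\tau'$,*

$$\Big|C(s,t]-\int_s^t\ell(Y)\Big|\le\frac1L\int_s^t\ell(Y)+\tilde O(r).$$

*Proof.* On $\mathcal G'$, each cycle has $V=\tilde O(r^{3/4})$, length $\tilde O(r^{-1/4})$ and total reset $\tilde O(r)$. For a regular cycle $k$, let $\Delta_k$ and $C_k$ be its length and total reset, truncated at these deterministic bounds. For other cycles set both to zero.

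Consider a regular cycle. Let $\Sigma=\beta\gamma d$ and $\Phi=\Phi(Y(\sigma))$. Then

$$\bar V^2/(2\Sigma)=\Phi\ge\Phi(0)=(\kappa+o(1))L,$$

so $e^{-\Phi}\le r^{-\eta}$. Integrate the tail in Lemma 5 up to a level $\tilde O(r^{3/4})$ beyond which it is negligible. Up to negligible terms, (24) and (25) give

$$E[\Delta_k\mid\mathcal F_\sigma]=\big(1+\tilde O(r^{-\eta})\big)\frac2g\int_0^\infty e^{-u^2/(2\Sigma)}\,du=\big(1+\tilde O(r^{-\eta})\big)\frac{\sqrt{2\pi\Sigma}}g,$$

$$E[C_k\mid\mathcal F_\sigma]=\big(1+\tilde O(r^{-\eta})\big)\frac\gamma{2g}\int_{\bar V^2}^\infty e^{-x/(2\Sigma)}\,dx=\big(1+\tilde O(r^{-\eta})\big)\frac{\gamma\Sigma}g\,e^{-\Phi}.$$

In the first line, replacing $V\wedge\bar V$ by $V$ costs a relative error $\tilde O(e^{-\Phi})$. In the second, the error in (25) shifts the lower limit of integration by $\tilde O(r^{-6\eta})\Sigma$.

The ratio of the two leading terms is $\gamma\sqrt{\Sigma/(2\pi)}\,e^{-\Phi}=\ell(Y(\sigma))$. Thus $C_k$ and $\ell(Y(\sigma_k))\Delta_k$ have the same conditional mean, up to a factor $1+\tilde O(r^{-\eta})$ and a negligible term. Both are $\tilde O(r)$, because $\ell\le\ell(0)\le r^{5/4}$.

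Apply Proposition 2 to each sequence. W.o.p., over every interval of indices,

$$\sum C_k=\big(1+O(L^{-2})\big)\sum\ell(Y(\sigma_k))\Delta_k+\tilde O(r).$$

Within a cycle $Y$ varies by $\tilde O(r^{1/2})$, so $\ell(Y)$ varies by a factor $1+\tilde O(r^{-1/2})$. We may therefore replace the sum on the right by the integral of $\ell(Y)$. The at most two incomplete cycles in $(s,t]$ contribute $\tilde O(r)$ to each side. $\square$

*Conclusion of the proof of Theorem 1.* By (13) and Lemma 6, w.o.p., for $\sigma_1\le s\le t\le\tau'$,

$$\Big|\gamma Y(s,t]-\int_s^t\big(\ell(Y)-\epsilon Y\big)\Big|\le\frac1L\int_s^t\ell(Y)+\tilde O(r).$$

Define

$$u_\pm(t)=(1\pm1/L)Y_*\pm\big(Y_*+|Y(\sigma_1)|\big)e^{-\epsilon(t-\sigma_1)/\gamma}.$$

By (5), $\gamma u_\pm'=(1\pm1/L)\ell(Y_*)-\epsilon u_\pm$. Also $u_-\le Y_*\le u_+$, and $\ell$ is non-increasing. Hence

$$(1+1/L)\ell(Y)-\epsilon Y\le\gamma u_+'\ \text{ when }Y>u_+,\qquad(1-1/L)\ell(Y)-\epsilon Y\ge\gamma u_-'\ \text{ when }Y<u_-.$$

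Proposition 3 gives

$$u_--\tilde O(r^{1/2})\le Y\le u_++\tilde O(r^{1/2})\quad\text{on }[\sigma_1,\tau'].$$

By Lemmas 2–4, $\sigma_1\le t_1+2L^2\le\gamma L/\epsilon+2L^2$ and $|Y(\sigma_1)|=O(rL^2)$. So $Y(\tau')\le o(\bar Y)$, which forces $\tau'=r^M$. For $t\ge3\gamma L/\epsilon$, the exponential term in $u_\pm$ is $O(r^{5/4}r^{-2})$. This proves the first estimate of the theorem. The second is contained in (17). $\square$

## 6 Proof of Theorem 2

Stop the process at $r^M$, or earlier if

$$|X-X_*|>X_*/2\quad\text{or}\quad|Y|+|W-\Lambda/\mu|>r^{3/4}.$$

In case (ii), also stop if $|T|>r^{9/8}$. Work on the event of Proposition 1 for all event streams. Relations (7), (8) and (14) remain valid. We show that no early stop occurs.

**(i)** Before the stop, the truncation of $X$ never acts. While $Y>0$, the additional events only decrease $X$, so $\gamma Y(s,t]\le-X(s,t]=O(r)$. The case $Y<0$ is symmetric. Thus $|Y|=O(r/\gamma)=\tilde O(r^{1/2})$. By (14),

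$$W=\Lambda/\mu+\tilde O(r^{1/2}),\qquad F=\beta(X-X_*)+\tilde O(r^{1/2}).$$

Consider an interval of length $h$ on which $X-X_*\ge X_*/4$. It contains $\tilde O(1+r^{1/2}h)$ additional events. By (7),

$$X(s,t]\le-\gamma\big(\beta X_*h/5-\tilde O(1+\sqrt{rh})\big)+\tilde O(1+r^{1/2}h)\le\tilde O(\gamma).$$

So $X-X_*$ never reaches $X_*/2$. The lower side is symmetric, and there is no early stop.

**(ii)** Relations (9)–(11) hold with $C\equiv0$. Applying (10) on intervals where $Y$ has constant sign gives

$$|Y|\le2+2\sup|T|/\gamma.\tag{30}$$

Hence $Y$, $W-\Lambda/\mu$ and $F-\beta(X-X_*)$ are all $\tilde O(r^{5/8})$.

The proof of Lemma 1(a) applies with no reset times. It gives $X\le X_*+\tilde O(r^{3/4})$ at invitation times, and hence at all times. Inequality (16) also remains valid, and gives $F(t)\ge-\tilde O(r^{7/8})$ for $t\ge r^{-1/4}$. For smaller $t$, (9) gives $X(t)\ge X_*-\tilde O(r^{3/4})$. So $X-X_*=o(r)$ throughout.

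Given $t$, let $s$ be the last invitation time up to $t$, or $0$ if there is none. Then $T(s)\ge0$. By (9), $t-s=O(1)$ and

$$F(s+u)\le\tilde O(r^{3/4})-\beta^2X_*u/3\qquad\text{for }0\le u\le t-s.$$

By (7), $Y(s,t]\le\tilde O(r^{1/2})$. By (10), $T(t)\ge-\tilde O(r)$. Since also $T\le X$, we have $T=\tilde O(r)$. So there is no early stop, and (30) gives $|Y|=\tilde O(r^{1/2})$. $\square$

## 7 Discussion and further work

Large gains stabilize the fluid model of [4], but this conclusion does not carry over to the actual scheme uniformly in $\gamma$. In regime (3), the slow motion of the queue is approximated by

$$\gamma Y'=-\epsilon Y+\ell(Y).$$

The term $\ell$ comes from rare random excursions and is absent from the fluid model. Corollary 2 shows that no fixed choice of $\epsilon$ compensates for it. Theorem 2(ii) suggests a simple remedy, which is to let the target become negative.

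For the parameters of Example 4 in [4] ($r=1000$, $\lambda=2$, $\alpha=0.7$, $\beta=0.5$), the threshold $\sqrt{c_*r/\log r}$ is about $14.4$. That example reports deviations at $\gamma=10$ and $20$, and good agreement at $\gamma=2.3$. Our results are asymptotic and make no claim at $r=1000$, but the critical scale is of the size that arises in such experiments.

We have not proved positive recurrence of the actual scheme, or a steady-state version of Theorem 1. We have also not treated gains outside regime (3), or $\epsilon$ growing with $r$. For $\gamma$ of order $r^{1/3}$, we expect the rescaled pair $(F,H)$ to converge to the diffusion of [1].
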